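# Finite-Time Valid and Asymptotically Optimal Sequential Selection with Adaptive Control Variates under a Moment Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsai, Luo, Jiang and Yeh showed that fully sequential selection with adaptively fitted control variates attains the nominal probability of correct selection as the indifference-zone parameter $\delta$ goes to zero, provided that the fitted coefficients converge. We give a reweighted procedure that attains the nominal probability for every $\delta>0$, however each system's control is updated from its past observations. It requires a known bound on a moment of order $p>2$ of the controlled outputs. Without such a bound, it remains asymptotically valid under uniform square integrability.

With the moment bound, we then learn over the linear span of the controls. The expected sample size, multiplied by $\delta^2$, is asymptotically at most the value of a known-variance Gaussian selection problem. At regular output distributions no valid procedure does better, in a local minimax sense. This holds for any fixed number of independent systems and any fixed confidence level, and it fails for $p=2$. The finite-time constants are explicit but conservative.

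**Keywords:** ranking and selection; adaptive control variates; finite-time validity; asymptotic optimality; simulation

## 1 Introduction

Ranking and selection asks which of $k$ simulated systems has the largest mean. In the indifference-zone (IZ) formulation of Bechhofer (1954), the probability of correct selection (PCS) must be at least $1-\alpha$ whenever the best system leads by at least $\delta$. Sequential procedures such as those of Kim and Nelson (2001) and Frazier (2014) save samples by discarding inferior systems early. Their cost grows with the output variances, which control variates (CVs) can reduce. Tsai and Nelson (2010) combined the two ideas for normal data and a linear CV whose coefficient is fitted once.

Tsai et al. (2022) allow linear or nonlinear CVs to be refitted during the run. Their Theorems 1 and 2 state that the resulting procedure, $\mathcal{AFS}$, satisfies $\liminf_{\delta\to0}\mathrm{PCS}\ge1-\alpha$. In the nonlinear case they assume square integrability, compactness and smoothness (their Assumptions 1–3), and a condition that makes the coefficient converge to a critical point of the variance (their Assumption 4). They note that a finite-time guarantee looks difficult, and that a critical point need not reduce the variance.

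The closest related results address parts of these problems. Ma et al. (2026) obtain finite-sample correctness with a learned linear CV for jointly Gaussian data, with the oracle sample size up to a constant factor. Cho and Kallus (2026) allow nonparametric adjustments of bounded outputs. Their error control is asymptotic in a burn-in time, and their sample-size analysis takes $\alpha\to0$. Toscano-Palmerin and Frazier (2015) carry one Gaussian procedure over to non-normal data, asymptotically and with known variances.

We prove three results.

1. **Validity (Theorem 1).** Under a known moment bound of order $p>2$, a reweighted procedure has $\mathrm{PCS}\ge1-\alpha$ for every $\delta$. The fitted controls need not converge. Without the bound, the procedure is asymptotically valid under Assumptions 1–3 of Tsai et al. (2022) alone.
2. **Efficiency (Theorem 2).** Under the moment bound, the procedure asymptotically matches the cost of any bounded Gaussian rule with error below $\alpha$. The variance that enters is the smallest one over the linear span of the controls.
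3. **Optimality (Theorem 3).** For each fixed $k$ and $\alpha$, one procedure attains the best possible local minimax constant at every regular output distribution.

The procedure differs from $\mathcal{AFS}$ in weighting the observations and in making comparisons at the ends of adaptive blocks. Some change is necessary, since $\mathcal{AFS}$ can fail under general updating (Proposition 2).

Several ingredients come from earlier work. Predictable variance-stabilizing weights appear in Hadad et al. (2021), and variance-dependent sampling in Hong (2006). Realized variances and the completion of a martingale's variance by extra noise are classical devices (McLeish, 1974; Bolthausen, 1982). For a single mean, Hickernell et al. (2013) and Ramdas and Martinez-Taboada (2026) obtain exact guarantees by budgeting for the error of a normal approximation. The latter use a Gaussian continuation probability, as does our Lemma 2. The view of CVs as a projection is developed by Glynn and Szechtman (2002) and Portier and Segers (2019). Our lower bound follows Le Cam's method, which Hirano and Porter (2023) and Adusumilli (2023) apply to adaptive experiments.

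Section 2 fixes notation, and Section 3 presents the procedures and theorems. Section 4 gives two examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 Preliminaries

There are $k\ge2$ systems, independent except in Corollary 1. System $i$ produces i.i.d. pairs $(Y_{ij},\mathbf C_{ij})$ with $\mathrm E Y_{ij}=\theta_i$. Fix $\alpha\in(0,1-1/k)$. Every statement about PCS assumes that the largest mean exceeds all others by at least $\delta$. We write $N$ for the total sample size and $\|\cdot\|_p$ for the $L^p$ norm.

### 2.1 Linear and Nonlinear Control Variates

Let $\mathcal G_i$ be a family of functions $g$ with $\mathrm E g(\mathbf C_{ij})=0$, containing the zero function. It may consist of linear controls $\boldsymbol\beta^{\mathsf T}(\mathbf c-\mathrm E\mathbf C_{ij})$ or nonlinear controls $f(\mathbf c,\boldsymbol\beta)$. An *updating rule* chooses $g_{ij}\in\mathcal G_i$ measurably from the earlier observations of system $i$. The controlled observation is
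$$\widehat\theta_{ij}=Y_{ij}-g_{ij}(\mathbf C_{ij}).$$
With $R_{ig}=Y_{i1}-g(\mathbf C_{i1})-\theta_i$, define
$$\omega(x)=\max_i\sup_{g\in\mathcal G_i}\mathrm E\big[R_{ig}^2\mathbf 1\{|R_{ig}|>x\}\big].$$
We always assume $\omega(0)<\infty$.

For the efficiency results, each system has a given sequence of controls $\phi_{i1},\phi_{i2},\dots$. Given $p$ and $M$, let $\mathcal P$ be the class of laws $P=(P_1,\dots,P_k)$ such that, for all $i$ and $l$,
$$\mathrm E\phi_{il}(\mathbf C_{i1})=0,\qquad \|\phi_{il}(\mathbf C_{i1})\|_p\le M,\qquad \|Y_{i1}-\theta_i\|_p\le M.$$
A procedure is *valid* if $\mathrm{PCS}\ge1-\alpha$ throughout $\mathcal P$. Define
$$\xi_i^2=\inf\big\{\mathrm{Var}[Y_{i1}-g(\mathbf C_{i1})]:g\in\mathrm{span}(\phi_{i1},\phi_{i2},\dots)\big\}.$$
For a nonlinear family that is $L^2$-continuous in $\boldsymbol\beta$, take $\phi_{il}=f(\cdot,\boldsymbol\beta^{(l)})$ along a dense sequence. Then $\xi_i^2$ is at most the variance at every $\boldsymbol\beta$, including a global minimizer.

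### 2.2 Gaussian Selection Rules

A *Gaussian rule* $\mathcal R$ has a step $\eta$, with $1/\eta$ a positive integer, and a cap $B$. It sequentially requests at most $B$ independent $\mathrm N(\mu_i,1/\eta)$ observations from each system $i$ and then selects a system. It may randomize. Its *error* is the supremum of its probability of incorrect selection over all $\boldsymbol\mu$ whose largest coordinate leads by at least one.

Let $t_i(\mathcal R,\boldsymbol\mu)$ be $\eta$ times the expected number of observations from system $i$. By averaging observations, we can subdivide the step without changing the error or $t_i$. Thus finitely many rules can be given a common step and cap.

Fix a nonempty bounded set $\Theta\subset\mathbb R^k$ of configurations at which cost matters, such as the $k$ slippage configurations. For $\mathbf x\in[0,\infty)^k$, put
$$c(\mathcal R,\mathbf x)=\sup_{\boldsymbol\mu\in\Theta}\sum_i x_it_i(\mathcal R,\boldsymbol\mu),\qquad V_\alpha(\mathbf x)=\inf\{c(\mathcal R,\mathbf x):\mathcal R\text{ has error}\le\alpha\}.$$
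Fixed-sample rules show that $V_\alpha$ is finite. Randomizing between rules shows that it is convex in $\alpha$, and hence continuous on $(0,1)$.

## 3 The Procedures

### 3.1 The Generic Reweighted Procedure with Control Variates

The procedure turns blocks of controlled observations into nearly normal variables of known variance and passes them to a Gaussian rule. Each weight is inversely proportional to an exponentially smoothed squared residual. A telescoping identity then controls the realized variance of a block, whether or not the controls converge.

**Procedure 1 (The Generic Reweighted Procedure).**

**Step 0. Setup:** Choose a finite menu of Gaussian rules with common step $\eta$ and cap $B$, and let $\bar\alpha$ be their largest error. Put $s=\delta/\sqrt\eta$. Choose $\gamma\in(0,1/5]$, $v_0\ge s^2/\gamma$ and $n_0\ge1$. Put $\rho=s^2/(\gamma v_0)$.

**Step 1. Initialization:** Take $n_0$ observations from each system, and let $c_i$ be the mean of its outputs. Pick a rule $\mathcal R$ from the menu, possibly using these data. Number the later observations of each system $j=1,2,\dots$, and set $S_{i1}=v_0$.

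**Step 2. Sampling:** When $\mathcal R$ requests an observation from system $i$, open a block with $A=0$. Until $A=1$, take the next observation $j$ of that system and set
$$w_{ij}=\min\Big\{\frac{s^2}{(1+4\gamma)S_{ij}},\,1-A\Big\},\qquad A\leftarrow A+w_{ij},$$
$$e_{ij}=\widehat\theta_{ij}-c_i,\qquad S_{i,j+1}=(1-\rho)S_{ij}+\rho(e_{ij}^2+v_0).$$

**Step 3. Reporting:** Draw an independent standard normal $U$. With sums over the block, compute
$$X=\sum_jw_{ij}\widehat\theta_{ij}+U\Big(s^2-\sum_jw_{ij}^2e_{ij}^2\Big)_+^{1/2},$$
and pass $X/\delta$ to $\mathcal R$.

**Step 4. Stopping Rule:** If $\mathcal R$ stops, return its selection. Otherwise go to Step 2.

**Theorem 1.** *For every updating rule, Procedure 1 stops almost surely and has the following properties.*

*(a) Suppose that $\|R_{ig}\|_p\le\bar M$ for some $p>2$, all $i$ and all $g\in\mathcal G_i$. Let $0<\varepsilon\le\alpha-\bar\alpha$, and take*
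$$\kappa=\frac{\varepsilon\gamma^{3/2}}{9kB},\qquad v_0=\max\Big\{\frac{s^2}\gamma,\Big(\frac{12kB\bar M^ps^{p-2}}{\varepsilon\kappa^p}\Big)^{\frac1{p-1}}\Big\},\qquad n_0\ge\frac{3k\bar M^2}{\varepsilon\kappa^2v_0}.\tag{1}$$
*Then $\mathrm{PCS}\ge1-\alpha$ for every $\delta>0$.*

*(b) Suppose instead that the laws of $(Y_{i1}-\theta_i,\mathbf C_{i1})$ and the families $\mathcal G_i$ do not depend on $\delta$, and that $\omega(x)\to0$ as $x\to\infty$. Fix $\gamma$, $v_0$ and a menu with $\bar\alpha\le\alpha$. If $n_0\to\infty$ as $\delta\to0$, then $\liminf_{\delta\to0}\mathrm{PCS}\ge1-\alpha$.*

**Remark 1.** Assumptions 1–3 of Tsai et al. (2022) give the controls a square-integrable envelope, so (b) applies without their Assumption 4. Part (b) also covers least-squares updating of square-integrable linear controls with a nonsingular covariance matrix. Those coefficients converge almost surely, so after the first stage they stay in a fixed ball with probability tending to one.

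### 3.2 The Procedure with Control Variates from the Linear Span

A linear combination of nonlinear controls still has mean zero, and the variance is convex in its coefficients. Put
$$q=\lceil5+\log(1+1/\delta)\rceil,\qquad \boldsymbol\phi_i=(\phi_{i1},\dots,\phi_{iq})^{\mathsf T},$$
$$v_{iq}=\min_{|\mathbf b|\le q}\mathrm{Var}[Y_{i1}-\mathbf b^{\mathsf T}\boldsymbol\phi_i(\mathbf C_{i1})],$$
where $|\cdot|$ is the Euclidean norm. For each fixed law, $v_{iq}\downarrow\xi_i^2$ as $q\to\infty$. We fit the coefficients by online gradient descent with adaptive steps (Zinkevich, 2003; McMahan and Streeter, 2010).

**Algorithm 1 (The span method for updating the control).** Start from $\mathbf b_{i1}=\mathbf 0$ and use $g_{ij}=\mathbf b_{ij}^{\mathsf T}\boldsymbol\phi_i$. With $\nabla_{ij}=-2e_{ij}\boldsymbol\phi_i(\mathbf C_{ij})$, set
$$\mathbf b_{i,j+1}=\Pi\Big(\mathbf b_{ij}-\frac{\sqrt2\,q\,\nabla_{ij}}{(\sum_{l\le j}|\nabla_{il}|^2)^{1/2}}\Big),$$
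where $\Pi$ projects onto the ball of radius $q$ and $0/0=0$.

The menu may depend on $\delta$. We call it *admissible* if $\bar\alpha<\alpha$ for every $\delta$, and if $\max\{B,1/\eta\}\le\sqrt q$ and $\bar\alpha\le\alpha-1/q$ for all small $\delta$. Any one fixed rule with error below $\alpha$ is admissible. Set
$$\gamma=1/q,\qquad\varepsilon=\min\{1/q,\alpha-\bar\alpha\},\qquad\bar M=M(1+q^{3/2}).\tag{2}$$
Take $v_0$ from (1), and let $n_0$ be the least integer that satisfies (1) and is at least $1/\delta$.

**Theorem 2.** *Let $p>2$. With Algorithm 1, an admissible menu and this tuning, Procedure 1 is valid for every $\delta>0$. As $\delta\to0$, uniformly over $\mathcal P$,*
$$\delta^2\,\mathrm EN\le\mathrm E\sum_iv_{iq}\,t_i(\mathcal R,\boldsymbol\theta/\delta)+O(q^{-1/2}).\tag{3}$$
*In particular, for a fixed rule, fixed centered laws and $\boldsymbol\theta=\delta\boldsymbol\mu$,*
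$$\limsup_{\delta\to0}\delta^2\,\mathrm EN\le\sum_i\xi_i^2t_i(\mathcal R,\boldsymbol\mu).$$

A pairwise version keeps the triangular region of $\mathcal{AFS}$ and permits common random numbers. Fix $\eta$, and put
$$\varepsilon=\alpha/q,\qquad a=\log\frac{k-1}{2(\alpha-\varepsilon)},\qquad B=\lceil2a/\eta\rceil.$$
Sample the surviving systems in rounds. For each pair $\{i,h\}$, apply the block construction and Algorithm 1 to $Y_{ij}-Y_{hj}$. Use the interleaved controls of both systems, and the tuning above with this $\varepsilon$ and with $2M$ in place of $M$.

After $b$ blocks, let $W_b=\eta(X_1+\dots+X_b)/\delta$. Once $|W_b|\ge a-\eta b/2$, decide the pair by the sign of $W_b$. Process decisions one at a time, eliminating the loser if both systems still survive. Stop when one system remains.

**Corollary 1.** *Let $p>2$. Suppose that the rounds are i.i.d., with marginal laws in $\mathcal P$ and arbitrary dependence across systems. The pairwise version has $\mathrm{PCS}\ge1-\alpha$ for every $\delta>0$. For a fixed centered joint law, the expected number of rounds needed to decide the pair $\{i,h\}$ is at most*
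$$\big((2a+\eta)\xi_{ih}^2+o(1)\big)/\delta^2,$$
*where $\xi_{ih}^2$ is the infimum of the variance of the controlled difference over the span of both systems' controls.*

For independent systems, $\xi_{ih}^2=\xi_i^2+\xi_h^2$. Up to the arbitrarily small $\eta$, this is the closing time of the triangle in Tsai et al. (2022), with the span variances in place of the variances at critical points.

### 3.3 The Asymptotically Optimal Procedure

For $P\in\mathcal P$, let $\mathcal N_\delta(P)$ consist of the laws $Q\in\mathcal P$ with the following properties:

- the mean vector of $Q$ lies in $\delta\Theta$;
- each $Q_i$ has a density in $[1-\sqrt\delta,1+\sqrt\delta]$ with respect to some law obtained from $P_i$ by adding a constant to the output.

This neighborhood includes the usual regime in which only the means move.

Call $P$ *regular* if its moment bounds hold with some $M'<M$, every $\xi_i$ is positive, and the following approximation property holds. The residual of $Y_{i1}-\theta_i$ after projection on the closed span of the controls is an $L^2$ limit of bounded mean-zero functions orthogonal to all the controls.

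The approximation property holds if the residual is bounded. It also holds for finitely many controls, because a dense subspace meets a closed subspace of finite codimension densely.

**Theorem 3.** *Fix $k$, $\alpha$, $p>2$, $M$, the controls and $\Theta$. Write $\boldsymbol\xi^2=(\xi_1^2,\dots,\xi_k^2)$ for the span variances under $P$.*

*(a) There are an admissible menu and a way of choosing $\mathcal R$ in Step 1, neither depending on $P$, such that the valid procedure of Theorem 2 satisfies, for every $P\in\mathcal P$,*
$$\limsup_{\delta\to0}\ \delta^2\sup_{Q\in\mathcal N_\delta(P)}\mathrm E_QN\le V_\alpha(\boldsymbol\xi^2).$$

*(b) If $P$ is regular, then every family of valid procedures, with arbitrary sequential sampling, stopping and use of the observed pairs, satisfies*
$$\liminf_{\delta\to0}\ \delta^2\sup_{Q\in\mathcal N_\delta(P)}\mathrm E_QN\ge V_\alpha(\boldsymbol\xi^2).$$

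The condition $p>2$ cannot be relaxed to $p=2$. The next result uses the contamination idea of Bahadur and Savage (1956); see Glynn and Juneja (2015) for related impossibility results in selection.

**Proposition 1.** *Let $p\ge2$, $\alpha<1/2$ and $\delta\le M/8$. Suppose that $P\in\mathcal P$ has $\theta_1-\delta=\theta_2=\dots=\theta_k$ and $\|Y_{21}-\theta_2\|_p\le M/2$. Every valid procedure has*
$$\mathrm E_PN\ge\frac{1-2\alpha}2\,\log\frac{1-\alpha}\alpha\,\Big(\frac M{4\delta}\Big)^{p/(p-1)}.$$

For $p=2$ this is of order $\delta^{-2}$ even when the controls are perfect and $V_\alpha(\boldsymbol\xi^2)=0$. Letting $M\to\infty$ shows that a finite-time guarantee at finite expected cost needs some prior restriction on the tails.

## 4 Illustrative Examples

### 4.1 A Switching Coefficient

Let $\bar\theta_i(r)$ and $S_i^2(r)$ be the sample mean and variance of the first $r$ controlled observations, and put $a_0=\log((k-1)/(2\alpha))$. From $r=n_0$ onward, $\mathcal{AFS}$ lets system $h$ eliminate system $i$ when
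$$r\big(\bar\theta_i(r)-\bar\theta_h(r)\big)<\min\big\{0,\ \delta r/2-a_0\big(S_i^2(r)+S_h^2(r)\big)/\delta\big\}.$$

**Proposition 2.** *Let $k=2$, $Y_{2j}=0$ and $Y_{1j}=\delta+C_j$, where the $C_j$ are independent fair signs. Use the control $\beta C_j$ for system 1, with $\beta=0$ through time*
$$\tau=\min\{r\ge n_0:C_1+\dots+C_r\le-4\sqrt{a_0r}\}$$
*and $\beta=1$ afterward. If $n_0\to\infty$ and $\delta n_0\to0$, the PCS of $\mathcal{AFS}$ tends to zero.*

This updating rule is not one of those covered by Tsai et al. (2022). Both parts of Theorem 1 apply to it.

### 4.2 The Equity Investment Problem

In Section 5.2 of Tsai et al. (2022), $A_0,\dots,A_T$ is a discretely observed geometric Brownian motion, sent to the absorbing state $0$ on leaving an interval $[H_\ell,H_u]\subset(0,\infty)$. The output is $Y=(A_T-K)^+$, with $H_\ell<K<H_u$. The controls are
$$\mathcal M(u)=\sum_{d=1}^T\big\{u_{T-d}(A_d)-\mathrm E[u_{T-d}(A_d)\mid A_{d-1}]\big\}.$$
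Here $u_0$ is the payoff and $u_l(0)=0$. For $l\ge1$, $u_l(x)=\beta_{l1}x^{\beta_{l2}}+\beta_{l3}x+\beta_{l4}$ on the interval. Suppose that $T\ge2$ and that the parameter set is a compact box with nonempty interior.

Let $u_l^*(x)$ be the expected payoff from state $x$ with $l$ steps remaining. Telescoping gives $Y-\theta=\mathcal M(u^*)$. Varying $\beta_{l1}$ shows that the span contains the control with $u_l(x)=x^b$ and all other components zero, for an interval of exponents $b$. These powers span a dense subspace of $C[H_\ell,H_u]$, because a measure annihilating them has an entire Mellin transform that vanishes on an interval. Each $u_l^*$ is continuous on $[H_\ell,H_u]$, so $\xi^2=0$.

No single parameter gives zero variance. By orthogonality of martingale differences, that would force $u_1-u_1^*$ to equal its value at $0$, which is zero, throughout the interval. The formulas for both functions are analytic on $(0,\infty)$, so they would agree there. But $u_1^*$ is positive and decays faster than every power at infinity, which is impossible for $u_1$.

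All variables here are bounded. Theorem 2 with a fixed rule therefore gives finite-time validity with $\mathrm EN=o(\delta^{-2})$, even when the means are shifted into a slippage configuration. By contrast, the variances that set the $\delta^{-2}$ scale of $\mathcal{AFS}$ are positive.

## 5 Conclusions

Under a known moment bound of order $p>2$, adaptive CVs are compatible with a finite-time PCS guarantee. At regular distributions, the least local minimax cost is, to first order, that of a Gaussian problem with the span variances known.

The tuning in (1) is very conservative, and we make no claim about numerical performance at moderate $\delta$. We also do not compute $V_\alpha$ or the optimal menu, whose existence is all that Theorem 3(a) asserts. Corollary 1 is fully explicit. Sharper constants and single-run steady-state output remain to be studied.

## Appendix

## A Proof of Theorem 1

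We work with one system and drop the index $i$. Put $y_j=e_j^2+v_0$. The recursion gives $S_j\ge v_0$. Both $w_j$ and the block to which $j$ belongs are determined before observation $j$ is taken.

**Lemma 1 (Pathwise Bounds).** *Let $I$ be a finite initial segment of a block.*

*(i) We have $\sum_{j\in I}s^2/S_j\le1+4\gamma+\rho\gamma\le1+5\gamma$.*

*(ii) If $s^2e_j^2\le\gamma^2v_0S_j$ for all $j\in I$, then $\sum_{j\in I}w_j^2e_j^2\le(1-\gamma)s^2$.*

*(iii) If observations $1,\dots,n$ lie in the first $m$ blocks, then for every $x>0$,*
$$2n\le x(1+5\gamma)\frac{\eta m}{\delta^2}+\frac1x\sum_{j\le n}y_j.\tag{4}$$

*Proof.* (i) The terms before the last sum to less than $1+4\gamma$. The last is at most $s^2/v_0=\rho\gamma$.

(ii) The recursion gives
$$\frac{y_j}{S_jS_{j+1}}=\frac1{S_j}+\frac{1-\rho}\rho\Big(\frac1{S_j}-\frac1{S_{j+1}}\Big).$$
Sum over $I$, and use (i) and $s^2/(\rho v_0)=\gamma$, to obtain
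$$\sum_{j\in I}\frac{s^2y_j}{S_jS_{j+1}}\le1+4\gamma+\rho\gamma+(1-\rho)\gamma=1+5\gamma.$$
By hypothesis, $S_{j+1}\le S_j+\rho e_j^2\le(1+\gamma)S_j$. Since $\gamma\le1/5$,
$$s^{-2}\sum_{j\in I}w_j^2e_j^2\le\frac{(1+\gamma)(1+5\gamma)}{(1+4\gamma)^2}\le1-\gamma.$$

(iii) We have $\rho\sum_{j\le n}(y_j-S_j)=S_{n+1}-v_0\ge0$. Now sum $2\le x/S_j+S_j/x$ over $j$ and apply (i). □

Condition on the first stage, and take $x=v_0+\omega(0)+(c-\theta)^2$. Let $\nu$ be the time to complete $B$ blocks, truncated at a fixed integer. Then $\mathrm E\sum_{j\le\nu}y_j\le x\,\mathrm E\nu$, so (4) gives $\mathrm E\nu\le x(1+5\gamma)\eta B/\delta^2$. Removing the truncation proves termination.

**Lemma 2 (Near Normality of a Block).** *Let $0<\kappa\le\gamma/4$, and suppose that $|c-\theta|\le\kappa\sqrt{v_0}$. Given everything before a block, the total variation distance between the law of its output $X$ and $\mathrm N(\theta,s^2)$ is at most*
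$$3\kappa\gamma^{-3/2}+\frac{4\,\omega(\kappa v_0/s)}{\kappa^2v_0}.$$

*Proof.* All expectations are conditional on the past, and $J$ denotes the block. Put
$$d_j=\frac{w_j(\widehat\theta_j-\theta)}s,\qquad m_j=\frac{s|\widehat\theta_j-\theta|}{\sqrt{v_0S_j}}.$$
The $d_j$ are martingale differences with $|d_j|\le m_j$. Call $j$ *large* if $m_j>\kappa$, which implies $|\widehat\theta_j-\theta|>\kappa v_0/s$. By Lemma 1(i),
$$\lambda:=\mathrm E\sum_{j\in J}m_j^2\mathbf 1\{m_j>\kappa\}\le\frac{2\,\omega(\kappa v_0/s)}{v_0}.$$
A large index occurs with probability at most $\lambda/\kappa^2$.

Let $I$ be the part of $J$ before its first large index, or all of $J$ if there is none. Put
$$D=\sum_Id_j,\qquad V=\sum_Id_j^2,\qquad\widehat V=s^{-2}\sum_Iw_j^2e_j^2.$$
For $j\in I$, the inequality $s^2\le S_j$ gives $s|e_j|/\sqrt{v_0S_j}\le2\kappa\le\gamma$. Hence $\widehat V\le1-\gamma$ by Lemma 1(ii).

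Also $\sum_Jw_j^2\le s^2/v_0$, so the triangle inequality gives $|V^{1/2}-\widehat V^{1/2}|\le\kappa$. Both square roots are therefore at most one, and
$$|V-\widehat V|\le2\kappa,\qquad V\le1-\gamma/2.$$

Fix a Borel set $E$, and let $H(x,v)=\Pr\{x+\sqrt{1-v}\,U\in E\}$. Then $H_v=-H_{xx}/2$. For $l\ge1$, with $\mathrm{He}_l$ the Hermite polynomial,
$$\partial_x^lH=(1-v)^{-l/2}\,\mathrm E\big[\big(\mathbf 1_E(x+\sqrt{1-v}\,U)-\tfrac12\big)\mathrm{He}_l(U)\big].$$
Thus $|\partial_x^lH|\le\frac12\sqrt{l!}\,(2/\gamma)^{l/2}$ for $v\le1-\gamma/2$.

When no index is large, the probability that $(X-\theta)/s\in E$, given the block's data, is $H(D,\widehat V)$. The bound on $H_v$ therefore gives
$$\big|\Pr\{(X-\theta)/s\in E\}-\mathrm EH(D,V)\big|\le\lambda/\kappa^2+\kappa\gamma^{-3/2}.\tag{5}$$

For $\psi(t)=H(x+td,v+t^2d^2)$, we have $\psi'(0)=dH_x$ and
$$\psi''(t)=-2td^3H_{xxx}+t^2d^4H_{xxxx}.$$
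If $|d|\le\kappa$ and $v+d^2\le1-\gamma/2$, Taylor's formula gives
$$|H(x+d,v+d^2)-H(x,v)-dH_x(x,v)|\le\frac{|d|^3}3\sup|H_{xxx}|+\frac{d^4}{12}\sup|H_{xxxx}|\le2\kappa\gamma^{-3/2}d^2.$$
Apply this along the partial sums over $I$. The remainders total at most $2\kappa\gamma^{-3/2}$.

If we include the first large index, the linear terms form a stopped martingale. It has mean zero, because $|H_x|\le\gamma^{-1/2}$ and $\mathrm E\sum_Jd_j^2\le\omega(0)/v_0$. Removing that index changes the mean by at most $\gamma^{-1/2}\lambda/\kappa\le\lambda/\kappa^2$. Hence
$$|\mathrm EH(D,V)-H(0,0)|\le2\kappa\gamma^{-3/2}+\lambda/\kappa^2.$$
Adding (5) proves the lemma. □

*Proof of Theorem 1.* Generate $B$ blocks for every system, whether or not they are requested. Let $\Delta_i$ be the total variation distance, given the first stage, between the law of system $i$'s block outputs and $\mathrm N(\theta_i,s^2)^{\otimes B}$. Coupling one block at a time by Lemma 2, and applying Chebyshev's inequality to $c_i$, gives
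$$\mathrm E\Delta_i\le3B\kappa\gamma^{-3/2}+\frac{4B\,\omega(\kappa v_0/s)}{\kappa^2v_0}+\frac{\omega(0)}{n_0\kappa^2v_0}.\tag{6}$$
Given the first stage, $\mathcal R$ is fixed and the systems are independent. With exactly normal block outputs, $\mathcal R$ would face the configuration $\boldsymbol\theta/\delta$. Therefore
$$\mathrm{PCS}\ge1-\bar\alpha-\sum_i\mathrm E\Delta_i.$$

In (a), $\omega(0)\le\bar M^2$ and $\omega(x)\le\bar M^px^{2-p}$. By (1), each term in (6) is at most $\varepsilon/(3k)$.

In (b), the last two terms of (6) tend to zero for each fixed $\kappa$. Now let $\kappa\to0$. □

## B Proofs of Theorems 2 and 3 and Corollary 1

Put $r=\min\{2,p/2\}>1$. Let $N_i$ count the observations from system $i$ after the first stage, and let $T_i\le\eta B$ be $\eta$ times its number of blocks. Write $\mathrm E_0$ for expectation given the first stage.

**Lemma 3 (Cost of Learning).** *Under Algorithm 1 and $P\in\mathcal P$,*
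$$\mathrm E_0N_i\le\delta^{-1}+(1+5\gamma)\delta^{-2}(v_{iq}+z_i)\,\mathrm E_0T_i,$$
*where*
$$z_i=v_0+(c_i-\theta_i)^2+6q^{3/2}M(\bar M+|c_i-\theta_i|)\,\delta^{1-1/r}.$$

*Proof.* Drop $i$, let $\mathbf b$ attain $v_q$, and let $h_j$ be the step size in Algorithm 1. Initial zero gradients can be ignored. Convexity and nonexpansiveness of the projection give
$$e_j^2-\big(Y_j-c-\mathbf b^{\mathsf T}\boldsymbol\phi(\mathbf C_j)\big)^2\le\frac{|\mathbf b_j-\mathbf b|^2-|\mathbf b_{j+1}-\mathbf b|^2}{2h_j}+\frac{h_j}2|\nabla_j|^2.$$
The steps are nonincreasing and the ball has diameter $2q$. The sum of the right-hand side over $j\le n$ is thus at most
$$\frac{2q^2}{h_n}+\frac12\sum_{j\le n}h_j|\nabla_j|^2\le2\sqrt2\,q\Big(\sum_{j\le n}|\nabla_j|^2\Big)^{1/2}\le3q\Big(\sum_{j\le n}|\nabla_j|^r\Big)^{1/r}.$$
By the Cauchy–Schwarz inequality, the conditional $L^r$ norm of $|\nabla_j|$ given the past is at most $G=2\sqrt q\,M(\bar M+|c-\theta|)$.

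Let $\nu$ be $N_i$ truncated at a fixed integer, and put $n=\mathrm E_0\nu$. It is a stopping time for this system's observations once the other systems' data and all auxiliary randomness are included in the initial $\sigma$-field. Optional stopping and Jensen's inequality give
$$\mathrm E_0\sum_{j\le\nu}y_j\le\big(v_0+v_q+(c-\theta)^2\big)n+3qGn^{1/r}\le(v_q+z)(n+1/\delta).$$
The last step uses $n^{1/r}\le\delta^{1-1/r}(n+1/\delta)$. Apply (4) with $x=v_q+z$, take expectations, and remove the truncation. □

*Proof of Theorem 2.* Every control used by Algorithm 1 has $\|R_{ig}\|_p\le M+q^{3/2}M=\bar M$. Validity follows from Theorem 1(a).

For small $\delta$, the quantities $B$, $1/\eta$, $1/\varepsilon$, $1/\kappa$ and $\bar M$ are bounded by fixed powers of $q$. Hence $v_0$ equals $\delta^{(p-2)/(p-1)}$ up to such factors, and $n_0=O(1/\delta)$. Since $\mathrm E(c_i-\theta_i)^2\le M^2\delta$, we have $\mathrm Ez_i=O(\delta^\sigma)$ for some $\sigma>0$, uniformly over $\mathcal P$.

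The comparison in the proof of Theorem 1 gives
$$\mathrm E_0T_i\le t_i(\mathcal R,\boldsymbol\theta/\delta)+\eta B\sum_h\Delta_h,\qquad\mathrm E\sum_h\Delta_h\le\varepsilon.$$
Substitute this in Lemma 3, using $v_{iq}\le M^2$ and $T_i\le\eta B\le\sqrt q$. The remainder in (3) is $O(\sqrt q\,(\gamma+\varepsilon+\delta^\sigma)+\delta)=O(q^{-1/2})$. □

*Proof of Corollary 1.* Define each pair's test on its complete stream of differences. With exactly normal block outputs, $W_b$ is a Brownian motion with drift $\mu$, observed at times $t=\eta b$. The test ends by block $B$.

At a negative decision, $W_b-t/2\le-a$. For $\mu\ge1$, the likelihood ratio against zero drift is then
$$e^{\mu W_b-\mu^2t/2}\le e^{\mu(W_b-t/2)}\le e^{-a}.$$
Under zero drift a negative decision has probability $1/2$. This gives the bound of Fabian (1974), $e^{-a}/2=(\alpha-\varepsilon)/(k-1)$.

By (6), the actual error probability of each pair exceeds this by at most $\varepsilon/k$. A union bound over the $k-1$ pairs containing the best system proves the PCS guarantee. Lemma 3, with $T\le2a+\eta$, gives the bound on the number of rounds. □

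*Proof of Theorem 3(a).* The functions $c(\mathcal R,\cdot)$, for rules with error strictly below $\alpha$, form a subset of the separable space $C([0,M^2]^k)$. Choose rules $\mathcal R_1,\mathcal R_2,\dots$ whose cost functions are dense in that subset. By continuity in $\alpha$,
$$\inf_mc(\mathcal R_m,\mathbf x)=V_\alpha(\mathbf x)\qquad\text{for all }\mathbf x\in[0,M^2]^k.$$
Let the menu consist of the first $m(\delta)$ rules, where $m(\delta)\to\infty$ slowly enough for admissibility.

Let $\widehat v_i$ be the minimum over $|\mathbf b|\le q$ of the first-stage sample variance of $Y_{ij}-\mathbf b^{\mathsf T}\boldsymbol\phi_i(\mathbf C_{ij})$. In Step 1, choose the rule in the menu that minimizes $c(\mathcal R,\widehat{\mathbf v})$.

For independent centered variables and $1\le r\le2$, von Bahr and Esseen (1965) prove $\mathrm E|\sum Z_j|^r\le2\sum\mathrm E|Z_j|^r$. Each entry of the sample covariance matrix of $(Y,\boldsymbol\phi)$ therefore has expected absolute error $O(n_0^{-(1-1/r)})$. It follows that $\mathrm E|\widehat v_i-v_{iq}|=O(q^4\delta^{1-1/r})$, uniformly over $\mathcal P$.

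Every cost function in the menu is $\sqrt q$-Lipschitz in the $\ell^1$ norm. So for each fixed $m$, (3) gives
$$\delta^2\mathrm E_QN\le c\big(\mathcal R_m,(v_{iq}(Q))_i\big)+o(1),$$
uniformly over $Q\in\mathcal N_\delta(P)$. On this neighborhood, $v_{iq}(Q)\le(1+\sqrt\delta)v_{iq}(P)\to\xi_i^2$. Take the limit superior and then the infimum over $m$. □

For the lower bound we simulate in the opposite direction. The following is a standard consequence of local asymptotic normality, and we include its short proof.

**Lemma 4 (Reverse Simulation).** *Let $h$ be bounded, with mean zero and variance one under a law $P_0$. Fix $\zeta,\eta>0$, and put*
$$dQ_\mu=(1+\delta\mu h/\zeta)\,dP_0,\qquad n=\lfloor\eta\zeta^2/\delta^2\rfloor.$$
*There is a randomization, not depending on $\mu$, that turns one $\mathrm N(\mu,1/\eta)$ variable into a sample whose law is within $o(1)$ of $Q_\mu^{\otimes n}$ in total variation as $\delta\to0$, uniformly for bounded $\mu$.*

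*Proof.* Under $P_0^{\otimes n}$, the sum $n^{-1/2}\sum_jh(Z_j)$ is asymptotically standard normal. Couple the sample with a standard normal $G$ so that the difference between this sum and $G$ tends to zero in probability. Given an input $X$, draw the sample from its conditional law given $G=\sqrt\eta X$.

Put $x=\sqrt\eta\,\mu$. The simulated law is the sample's marginal after tilting the coupling by $\Lambda=e^{xG-x^2/2}$. The target law is its marginal after tilting by $\Lambda'=\prod_j(1+\delta\mu h(Z_j)/\zeta)$.

Along any bounded sequence of values of $\mu$, expanding the logarithm gives $\Lambda-\Lambda'\to0$ in probability. Both variables are nonnegative with mean one, and $\Lambda$ is uniformly integrable. Hence $\mathrm E|\Lambda-\Lambda'|=2\mathrm E(\Lambda-\Lambda')_+\to0$. □

*Proof of Theorem 3(b).* Since $\mathcal N_\delta(P)$ is unchanged by shifting $P$, assume that its means are zero. Let $\ell$ be the limit inferior, which we may assume finite, and work along a sequence of values of $\delta$ attaining it. Fix a small $\epsilon>0$.

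By regularity, there is a bounded $h_i$ of mean zero and variance one, orthogonal to all the controls of system $i$, such that $\zeta_i=\mathrm E[Y_{i1}h_i]>0$ and $\xi_i^2\le(1+\epsilon)\zeta_i^2$. Define $Q_{\boldsymbol\mu}$ by the densities $1+\delta\mu_ih_i/\zeta_i$. Its mean vector is $\delta\boldsymbol\mu$, and its controls still have mean zero.

The slack in the moment bounds puts $Q_{\boldsymbol\mu}$ in $\mathcal P$ for small $\delta$, uniformly for bounded $\boldsymbol\mu$. For $\boldsymbol\mu\in\Theta$, it then lies in $\mathcal N_\delta(P)$.

Choose a step $\eta\le\epsilon$, and put $n_i=\lfloor\eta\zeta_i^2/\delta^2\rfloor$. Let $\mathcal F$ be a fixed-sample Gaussian rule with this step, error at most $\epsilon$, and $t_i\equiv F\ge1$. Choose $A$ and $A'$ such that
$$\Theta\subset[-A,A]^k,\qquad k\Pr\{|\mathrm N(0,1/\eta)|>A'\}\le\epsilon/F.$$

If the given procedure takes $N_i$ observations from system $i$, it uses at most $1+N_i/n_i$ batches of size $n_i$. Under $Q_{\boldsymbol\mu}$ with $\boldsymbol\mu\in\Theta$, its expected total number of batches stays bounded along our sequence. By Markov's inequality, there is a fixed $B'$ that this total exceeds with probability at most $\epsilon/F$.

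Construct a Gaussian rule as follows.

1. Take one observation from each system. If any exceeds $A+A'$ in absolute value, run $\mathcal F$ on fresh observations.
2. Otherwise run the given procedure on batches produced by Lemma 4, spending one fresh Gaussian observation per batch.
3. If more than $B'$ batches are needed, abandon the run and use $\mathcal F$ on fresh observations.

Consider any $\boldsymbol\mu$ whose largest coordinate leads by at least one. If $\max_i|\mu_i|>A+2A'$, the simulation starts with probability at most $\epsilon$, so the error is at most $2\epsilon$. Otherwise, validity and Lemma 4, applied to $kB'$ potential batches, bound the error by $\alpha+\epsilon+o(1)$ uniformly. The rule therefore has error at most $\alpha+2\epsilon$ for small $\delta$.

For $\boldsymbol\mu\in\Theta$, the rule uses $\mathcal F$ with probability at most $2\epsilon/F+o(1)$. Hence, uniformly on $\Theta$,
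$$t_i\le\eta\Big(2+\frac{\mathrm E_{Q_{\boldsymbol\mu}}N_i}{n_i}\Big)+2\epsilon+o(1)\le\frac{\delta^2\,\mathrm E_{Q_{\boldsymbol\mu}}N_i}{\zeta_i^2}+4\epsilon+o(1).$$
Multiplying by $\xi_i^2$ and summing gives
$$V_{\alpha+2\epsilon}(\boldsymbol\xi^2)\le(1+\epsilon)\ell+4\epsilon\sum_i\xi_i^2.$$
Let $\epsilon\to0$ and use continuity in $\alpha$. □

## C Proofs of Propositions 1 and 2

*Proof of Proposition 1.* We may assume $\mathrm E_PN<\infty$. Put $\pi=(4\delta/M)^{p/(p-1)}\le1/2$. Define $Q$ by adding $2\delta/\pi$ to each output of system 2 independently with probability $\pi$.

The controls keep their laws. The centered addition has $L^p$ norm at most $(2\delta/\pi)\pi^{1/p}=M/2$, so $Q\in\mathcal P$. Under $Q$, system 2 leads by $\delta$.

Since $Q_2\ge(1-\pi)P_2$, we have $\mathrm{KL}(P_2\|Q_2)\le-\log(1-\pi)\le2\pi$. By Wald's identity, the divergence between the laws of the whole experiment is at most $2\pi\,\mathrm E_PN$. System 1 is selected with probability at least $1-\alpha$ under $P$ and at most $\alpha$ under $Q$. The data-processing inequality gives
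$$2\pi\,\mathrm E_PN\ge(1-2\alpha)\log\frac{1-\alpha}\alpha.\qquad\square$$

*Proof of Proposition 2.* Donsker's theorem and the law of the iterated logarithm show that $\tau/n_0$ is tight. Thus $\delta\tau\to0$ in probability. The following statements hold with probability tending to one.

For $n_0\le r\le\tau$, the strong law gives $S_1^2(r)\ge1/2$. The continuation region then has half-width at least $a_0/(2\delta)-\delta\tau/2$. The difference of the sums is at most $(1+\delta)\tau$ in absolute value, so no elimination occurs by time $\tau$.

Put $R=-(C_1+\dots+C_\tau)\ge4\sqrt{a_0\tau}$. For $r\ge\tau$, the difference of the sums is $\delta r-R$, and $S_1^2(r)\le2\tau/r$. Let $r^*=\lceil R/(2\delta)\rceil$, which exceeds $\tau$. The difference stays negative through $r^*$, so system 2 survives until then.

Since $\delta^2(r^*)^2\ge4a_0\tau$, we have
$$\frac{a_0S_1^2(r^*)}\delta\le\frac{2a_0\tau}{\delta r^*}\le\frac{\delta r^*}2.$$
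The elimination threshold is therefore zero at $r^*$, and system 1 is eliminated no later than that time. □
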